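# Exact strong uniform laws for kernel M-smoothers with bounded monotone scores: critical bandwidths and added outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the almost sure behavior of kernel M-smoothers with a bounded monotone score when an adversary may add $q$ points to an i.i.d. sample in $\mathbb R^d\times\mathbb R$. For a compactly supported, mildly regular kernel and a bounded design density, we obtain an exact deterministic envelope, with no condition on the law of the response. It holds simultaneously for all $q\le n$ and all bandwidths with $\varepsilon\log n/n\le h^d\le(\log n)^{-a}$, $a$ large enough. Under continuity and local expansion assumptions, it extends Blondin's law of the logarithm to outliers, non-negligible bias and irregular rates. When $nh^d\asymp\log n$ and the conditional laws are atomless, weakly continuous and of full support, it gives the limit of the maximal deviation and the exact breakdown threshold. Finally, for Gaussian noise, uniform design, Hölder smoothness at most one and a critical number of outliers, we find the exact minimax constant, in probability, for the uniform error. An M-smoother attains it.

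*Key words:* M-smoother, law of the logarithm, Erdős–Rényi law, adversarial outliers, exact minimax constant.

## 1. Introduction

Consider i.i.d. vectors $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ in $\mathbb R^d\times\mathbb R$. A kernel M-smoother with bandwidth $h$ estimates a location $m(x)$ of $Y$ given $X=x$ by a zero in $t$ of

$$S_n(x,h,t)=\sum_{i=1}^n\Psi\Big(\frac{X_i-x}{h},\,Y_i-t\Big),\tag{1.1}$$

where $\Psi(u,e)$ is bounded and nondecreasing in $e$. The usual choice is $\Psi(u,e)=K(u)\psi(e)$, with $K$ a kernel. The score $\psi=\operatorname{sign}$ gives the local median, and $\psi_k(e)=\max\{-k,\min(e,k)\}$ is the score of Huber [11].

For $d=1$, a regular bounded score and symmetric conditional laws, the main theorem of Blondin [2] is the law of the logarithm

$$\Big\{\frac{nh_n}{2\log(1/h_n)}\Big\}^{1/2}\sup_{x\in I}\pm\{\hat m_n(x)-m(x)\}\to\sigma_\psi(I)\quad\text{a.s.},\tag{1.2}$$

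with an explicit constant. Among other conditions, it requires $nh_n/\log(1/h_n)\to\infty$ and $nh_n^5/\log(1/h_n)\to0$. Its proof linearizes (1.1), which is not possible when the windows contain $O(\log n)$ points or the expected score has no positive slope. It also does not measure the effect of outliers placed in the worst window. We prove one strong law that covers these situations.

By an *M-smoother* we mean any rule that selects, for each finite sample with score sum $S$, a point between $\sup\{t:S>0\}$ and $\sup\{t:S\ge0\}$. Infinite values are allowed, and $\sup\emptyset=-\infty$. As in Donoho and Huber [6], we contaminate the sample by addition. Let $\hat m_n^+(x;h,q)$ be the supremum of the values of the smoother at $x$ over all ways of adding at most $q$ points to the sample. For $q=0$ this is the ordinary estimator $\hat m_n(x)$. We state results for upper deviations. Those for lower deviations follow on replacing $Y$ by $-Y$ and $\Psi(u,e)$ by $-\Psi(u,-e)$.

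Strong uniform rates for M-smoothers go back to Härdle, Janssen and Serfling [10], and (1.2) rests on the work of Einmahl and Mason [7]. For linear kernel statistics, Varron and Van Keilegom [19] made the exact constant uniform in the bandwidth when $nh^d/\log n\to\infty$, whereas the bounds of [8] reach $nh^d\asymp\log n$ without exact constants. Kong, Linton and Xia [13] gave uniform Bahadur representations that allow nonsmooth scores. The regular, uncontaminated case of our results is thus within reach of earlier methods, and we claim no novelty for it.

In the critical range, functional laws are known for empirical increments [5] and for compound increments with exponential moments [17]. The latter paper deduces the inconsistency of the Nadaraya–Watson estimator. Laws of Erdős–Rényi type for quantiles and other statistics of moving blocks of an i.i.d. sequence appear in [3], [4] and [18]. With $q$ corrupted responses, Zhao and Wan [20] bounded the uniform error of a Huber smoother and showed that its rate is optimal up to logarithmic factors. For clean data, the exact minimax constant in the uniform norm is due to Korostelev [14]; see Bertin [1] for random design.

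To our knowledge, the general envelope below, the exact constants and breakdown threshold under outliers, and the contaminated minimax constant are new. Section 2 contains the statements and Section 3 the proofs.

## 2. Results

Let $I$ be a closed cube of positive volume, contained in the interior of a closed cube $J$. All cubes have sides parallel to the axes. The main theorem needs two assumptions.

$(A.1)$ $\Psi$ is bounded and Borel, takes both signs, is nondecreasing in $e$ and vanishes for $|u|>R$. For some $A<\infty$, some $\alpha\in(0,1]$ and every $\delta\in(0,1]$, there is a Borel function $\omega_\delta$ with $\int\omega_\delta\le A\delta^\alpha$ and
$$|\Psi(u',e)-\Psi(u,e)|\le\omega_\delta(u)\quad\text{for all }e\text{ and }|u'-u|\le\delta.$$

$(A.2)$ On $J$, the law of $X$ has a density $g\le G<\infty$.

Assumption $(A.1)$ holds for $\Psi=K\psi$ with any bounded nondecreasing $\psi$ taking both signs, provided that $K\ge0$ is nonzero, compactly supported, and either Hölder, or the indicator of a convex body, or (for $d=1$) of bounded variation.

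Throughout, we write
$$B=\sup\Psi,\qquad V=nh^d,\qquad L=\log(1/h^d),\qquad s=\sqrt{VL}.$$
Define the deterministic quantities

$$Q_n(x,h,t)=\inf_{\theta>0}\frac1\theta\Big\{L+n\,\mathbb E\Big[e^{\theta\Psi((X-x)/h,\,Y-t)}-1\Big]\Big\},\tag{2.1}$$

$$T_n(x;h,z)=\sup\{t:\ Q_n(x,h,t)+z>0\}.$$

Note that $Q_n$ is nonincreasing in $t$.

**Theorem 2.1** *Assume $(A.1$–$2)$ and let $\varepsilon>0$. There are $a<\infty$ and a sequence $\pi_N\to0$, depending only on $\varepsilon,\Psi,I,J,G$, with the following property. Outside an event of probability at most $\pi_N$, for all $n\ge N$, all $q\in\{0,\dots,n\}$ and all $h$ with*

$$\varepsilon\,\frac{\log n}{n}\le h^d\le(\log n)^{-a},\tag{2.2}$$

*we have:*

*(i) $\hat m_n^+(x;h,q)\le T_n(x;h,qB+\varepsilon s)$ for every $x\in I$;*

*(ii) $\hat m_n^+(x;h,q)\ge T_n(x;h,qB-\varepsilon s)$ for some $x$ in each cube of side $\varepsilon$ contained in $I$.*

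*In particular, (i) and (ii) hold almost surely for all large $n$.*

Explicit limit laws now reduce to computing $T_n$. For this purpose, fix a version $P_x$ of the conditional law of $Y$, with expectation $\mathbb E_x$, and put $r(x,t)=g(x)\mathbb E_x\psi(Y-t)$.

$(A.3)$ $\Psi=K\psi$, with $K$ a probability density. The density $g$ is continuous and positive on $J$. The function $m$ is continuous on $J$, and $r(x,m(x))=0$ on $I$.

$(A.4)$ The map $(x,t)\mapsto\mathbb E_x\psi^2(Y-t)$ is continuous at each point $(x,m(x))$, $x\in I$. Its value there is denoted by $v(x)$.

We set $g_0=\min_Ig$. In the next three statements, the event of probability one does not depend on the sequences involved. These sequences may therefore be chosen from the data, and they need not be monotone.

**Theorem 2.2** *Assume $(A.1$–$4)$. Almost surely, the following holds for all sequences $h_n,q_n$ and all positive $\xi_n,\rho_n\to0$. Suppose that*

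$$\frac{nh_n^d}{\log n}\to\infty,\qquad\frac{\log(1/h_n)}{\log\log n}\to\infty,\tag{2.3}$$

*that $\xi_n^{-1}\sqrt{2L/V}\to\chi<\infty$ and $q_n/(V\xi_n)\to\eta<\infty$, and that*

$$\frac1{\xi_n}\int K(u)\,r\big(x+h_nu,\,m(x)+\rho_nt\big)\,du\to-\mathcal R(x,t)\tag{2.4}$$

*uniformly on compact subsets of $I\times\mathbb R$. Suppose that $\mathcal R$ is continuous and each $\mathcal R(x,\cdot)$ is an increasing bijection of $\mathbb R$. Then*
$$\rho_n^{-1}\sup_{x\in I}\{\hat m_n^+(x;h_n,q_n)-m(x)\}\to\max_{x\in I}t(x),$$
*where $t(x)$ solves $\mathcal R(x,t(x))=\chi\{g(x)v(x)\int K^2\}^{1/2}+\eta B$.*

**Corollary 2.1** *Assume $(A.1$–$4)$. Suppose that $\partial_tr$ exists and is continuous near the graph of $m$ over $I$, and that $w(x):=-\partial_tr(x,m(x))/g(x)>0$ on $I$. Put $\sigma^2(x)=v(x)\int K^2/\{g(x)w^2(x)\}$. Almost surely, the following holds for all $h_n$ satisfying (2.3).*

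*(a) If $\int K(u)r(x+hu,m(x))du=O(h^2)$ uniformly on $I$ and $nh_n^{d+4}/L\to0$, then*
$$\sqrt{V/(2L)}\,\sup_{I}\pm(\hat m_n-m)\to\max_I\sigma.$$

*(b) Suppose that $K$ is symmetric, that the Hessian $\nabla_x^2r$ exists and is continuous near the graph, and that $q_n=o(V)$. Then*

$$\sup_{I}(\hat m_n^+-m)=\max_{x\in I}\Big\{\sigma(x)\sqrt{\frac{2L}V}+\frac{B}{g(x)w(x)}\frac{q_n}V+b(x)h_n^2\Big\}+o\Big(\sqrt{\frac LV}+\frac{q_n}V+h_n^2\Big),$$

*where $b(x)=\{2g(x)w(x)\}^{-1}\int K(u)\,u^{\top}\nabla_x^2r(x,m(x))\,u\,du$.*

**Remark 2.1** For $d=1$, part (a) is (1.2), with the regularity used in the proof of [2] made explicit and without symmetry of $P_x$. The bandwidth conditions of [2] imply (2.3), as one sees by separating the cases $h_n\le n^{-1/2}$ and $h_n>n^{-1/2}$. Part (b) shows that noise, outliers and bias add at each point before the maximum is taken.

Theorem 2.2 also gives irregular rates. Let $\psi=\operatorname{sign}$, $q_n=0$ and $Y=m(X)+e$, with $m$ Lipschitz and $e$ independent of $X$. Suppose that the distribution function $F$ of $e$ is continuous and $2F(t)-1\sim\operatorname{sign}(t)|t|^\nu$ at $0$, with $\nu>0$. If $\rho_n=(2L/V)^{1/(2\nu)}$ and $h_n=o(\rho_n)$, then (2.4) holds with $\xi_n=\rho_n^\nu$ and $\mathcal R=g(x)\operatorname{sign}(t)|t|^\nu$. The limit is $(\int K^2/g_0)^{1/(2\nu)}$.

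We turn to the critical bandwidths, which (2.3) excludes. For $\lambda>0$, put

$$\Phi(x,t)=\inf_{\theta>0}\frac1\theta\Big\{1+\lambda g(x)\int\mathbb E_x\big[e^{\theta K(u)\psi(Y-m(x)-t)}-1\big]du\Big\}.$$

**Theorem 2.3** *Assume $(A.1$–$3)$. Suppose that $x\mapsto P_x$ is weakly continuous on $J$ and that each $P_x$ is atomless with support $\mathbb R$. Almost surely, whenever $nh_n^d/\log n\to\lambda\in(0,\infty)$ and $q_n/\log n\to\eta\in[0,\infty)$,*

$$\sup_{x\in I}\{\hat m_n^+(x;h_n,q_n)-m(x)\}\to t^*:=\sup\Big\{t:\ \max_{x\in I}\Phi(x,t)+\eta B>0\Big\}\in(0,\infty].$$

*The limit is finite if and only if*

$$\eta B<|\psi(-\infty)|\,\sup_{\theta>0}\frac1\theta\Big\{\lambda g_0\int\big(1-e^{-\theta K(u)}\big)du-1\Big\}.\tag{2.5}$$

Since $t^*>0$, uniform consistency fails for every finite $\lambda$. The breakdown threshold (2.5) does not depend on the conditional laws, and no moment of $Y$ is needed. For $\eta=0$, it reads $\lambda g_0\operatorname{Leb}\{K>0\}>1$.

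For example, take the local median on cubes, so that $K$ is the indicator of a unit cube. Let $\eta=0$ and $Y=m(X)+e$, where $e$ is independent of $X$ and has a continuous, strictly increasing distribution function $F$ with $F(0)=1/2$. For $p<1/2$ we have $\inf_{\theta>0}\{pe^\theta+(1-p)e^{-\theta}\}=2\sqrt{p(1-p)}$. Hence, for $\lambda g_0>1$,
$$t^*=F^{-1}\Big(\frac12+\frac{\sqrt{2\lambda g_0-1}}{2\lambda g_0}\Big).$$

*On the optimal choice of score and bandwidth*

Let $X$ be uniform on $J=[0,1]^d$ and let $Y=m(X)+e$, with $e$ standard normal and independent of $X$. For $0<\beta\le1$ and $H>0$, let $\Sigma$ be the class of functions with $|m(x)-m(x')|\le H|x-x'|^\beta$. Put $\vartheta_n=(\log n/n)^{\beta/(2\beta+d)}$ and suppose that
$$q_n\sim\eta\,\vartheta_n^{-1}\log n,\qquad0<\eta<\infty.$$
At this order, outliers change the constant but not the rate. With $\varphi(u)=(1-|u|^\beta)_+$, define
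$$A_1(k)=\int\mathbb E\big(|\varphi(u)e|-k\big)_+du,\qquad A_2(k)=\int\mathbb E\,\psi_k^2\big(\varphi(u)e\big)du.$$
Let $(C_*,k)\in(0,\infty)^2$ solve

$$(C_*/H)^{d/\beta}\,C_*A_1(k)=\eta,\qquad(C_*/H)^{d/\beta}\,C_*^2A_2(k)=\frac{2d}{2\beta+d}.\tag{2.6}$$

The solution exists and is unique. Indeed, the second equation makes $C_*$ a decreasing function of $k$, and the left side of the first then decreases continuously from $\infty$ to $0$.

An estimator $\tilde m$ is any measurable function of the unordered augmented sample; it may depend on $n,q_n,\beta,H$. Let $D_n(\tilde m)$ be the supremum of $\sup_I|\tilde m-m|$ over all additions of at most $q_n$ points, and let $\mathbb P_m^*$ denote outer probability.

**Theorem 2.4** *In this model, let $\hat m$ be an M-smoother with*
$$\Psi(u,e)=\psi_k\big(\varphi(u)e\big),\qquad h_n=(C_*\vartheta_n/H)^{1/\beta}.$$
*For every $\varepsilon\in(0,1)$,*

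$$\sup_{m\in\Sigma}\mathbb P_m^*\{D_n(\hat m)>(1+\varepsilon)C_*\vartheta_n\}\to0,\tag{2.7}$$

$$\liminf_{n\to\infty}\ \inf_{\tilde m}\ \sup_{m\in\Sigma}\mathbb P_m^*\{D_n(\tilde m)\ge(1-\varepsilon)C_*\vartheta_n\}\ge\tfrac12.\tag{2.8}$$

The kernel stands inside Huber's function, as the regressors do in bounded-influence linear regression [15]. This is why we allow general scores in (1.1). For $d=1$, $C_*$ tends to Korostelev's constant as $\eta\to0$. As $\eta\to\infty$, we have $k\to0$, and $\Psi/k$ tends to the score of the local median on a ball.

## 3. Proofs

The proof of Theorem 2.1 has three steps. We first pass from the estimator to the score sum by monotonicity, as in [10] and [2]. We then bound the sum from above by blocking and chaining. Finally, we bound it from below by Poissonization and exponential tilting. Blocking and Poissonization follow the scheme of [5] and [7]. Norming by an inverse Cramér transform, as in (2.1), comes from Erdős and Rényi [9]; see also Mason [16].

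One added point raises (1.1) by at most $B$, and for given $(x,h,t)$ it can do so by an amount arbitrarily close to $B$. Hence

$$\sup\{t:S_n(x,h,t)+qB>0\}\le\hat m_n^+(x;h,q)\le\sup\{t:S_n(x,h,t)+qB\ge0\}.\tag{3.1}$$

Until Theorem 2.1 is proved, we assume by scaling that $|\Psi|\le1$, and $C,c$ denote positive constants depending only on $\varepsilon,\Psi,I,J,G$. In the range (2.2), $L$ and $V$ tend to infinity uniformly, and for large $n$ we have $L\le\log n$ and $V\ge\varepsilon L$.

For a bounded measurable $f$, write $\mathbb Ef=\mathbb Ef(X,Y)$ and

$$W_n(f)=\sum_{i\le n}f(X_i,Y_i)-n\mathbb Ef,\qquad\Lambda(\theta)=n\mathbb E[e^{\theta f}-1-\theta f],\qquad\Gamma_{n,\ell}(f)=\inf_{\theta>0}\frac{\ell+\Lambda(\theta)}\theta.$$

The function $\Lambda$ is nonnegative and convex, and $\Lambda(\theta)/\theta$ is nondecreasing. For $f=f_{x,h,t}:=\Psi((X-x)/h,Y-t)$, we have $\mathbb Ef^2\le Ch^d$ and

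$$Q_n(x,h,t)=n\mathbb Ef+\Gamma_{n,L}(f).\tag{3.2}$$

**Lemma 3.1**

*(a) $\Gamma_{n,\ell}(f)$ is nondecreasing in $n$ and $\ell$, and $\Gamma_{\kappa n,\kappa\ell}=\kappa\Gamma_{n,\ell}$ for $\kappa>0$. It is subadditive and positively homogeneous in $f$.*

*(b) $\mathbb P\{\max_{i\le n}W_i(f)>\Gamma_{n,\ell}(f)\}\le e^{-\ell}$.*

*If $|f|\le2$, then also:*

*(c) $\Gamma_{n,\ell}(f)\le5(\ell n\mathbb Ef^2)^{1/2}+\ell$.*

*(d) If $V\ge\varepsilon L$ and $\mathbb Ef^2\le\delta h^d$, then $\Gamma_{n,L}(f)\le\Omega(\delta)s$, where the function $\Omega$ depends only on $\varepsilon$ and $\Omega(0+)=0$.*

*(e) If $V/L\to\infty$, then $\Gamma_{n,L}(f)=(2Ln\mathbb Ef^2)^{1/2}+o(s)$, uniformly over $\mathbb Ef^2\le Ch^d$.*

*Proof.* Subadditivity follows from the convexity of $e^y-1-y$, on taking $1/\theta=1/\theta_1+1/\theta_2$. The rest of (a) is immediate. Part (b) is Doob's inequality for $e^{\theta W_i(f)}$, since $\mathbb Ee^{\theta W_n(f)}\le e^{\Lambda(\theta)}$.

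Put $U=n\mathbb Ef^2$, so that
$$\tfrac12\theta^2e^{-2\theta}U\le\Lambda(\theta)\le\tfrac12\theta^2e^{2\theta}U.$$
The choice $\theta=\min\{1,\sqrt{\ell/U}\}$ gives (c). The choice $\theta=\kappa\sqrt{L/V}$ gives (d), with $\Omega(\delta)=\inf_{\kappa>0}\{1/\kappa+\kappa\delta e^{2\kappa/\sqrt\varepsilon}\}$.

By (d), it suffices to prove (e) when $U\ge\delta V$, with $\delta$ fixed. Then $\theta=\sqrt{2L/U}\to0$ gives the upper bound. For the lower bound, fix $\theta_0>0$. The ratio $(L+\Lambda(\theta))/\theta$ is at least $e^{-\theta_0}\sqrt{2LU}$ when $\theta\le\theta_0$. Otherwise it is at least $\Lambda(\theta_0)/\theta_0$, which is of order $V\gg s$. Let $\theta_0\to0$. □

**Lemma 3.2** *Let $h_l=2^{-l}$ with $l$ large, and let $\mathcal C$ be a cube of side $h_l$ meeting $I$. There is a constant $D\ge1$, depending only on $\Psi$ and $G$, such that for each $j\ge1$ the class*
$$\{f_{x,h,t}:\ x\in\mathcal C,\ h_l/2<h\le h_l,\ t\in\mathbb R\}$$
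*is covered by at most $e^{Dj}$ brackets $[f^-,f^+]$ with $|f^\pm|\le1$ and $\mathbb E(f^+-f^-)\le2^{-j}h_l^d$.*

*Proof.* All these functions vanish unless $X$ lies in the closed $Rh_l$-neighborhood $\mathcal C^*\subset J$ of $\mathcal C$. Take a $\delta h_l$-net of the pairs $(x,h)$, with $O(\delta^{-d-1})$ points. If $(x_0,h_0)$ is the net point closest to $(x,h)$, then
$$|f_{x,h,t}-f_{x_0,h_0,t}|\le\bar\omega:=\omega_{C\delta}\big((X-x_0)/h_0\big)\mathbf 1_{\mathcal C^*}(X),\qquad\mathbb E\bar\omega\le C\delta^\alpha h_l^d.$$

The map $t\mapsto\mathbb Ef_{x_0,h_0,t}$ is monotone and $O(h_l^d)$. So $\mathbb R$ splits into $O(1/\delta)$ intervals $\mathcal T$, possibly reduced to points, on each of which it varies by at most $\delta h_l^d$. By monotone convergence, the bracket
$$\Big[\inf_{t\in\mathcal T}f_{x_0,h_0,t}-\bar\omega,\ \sup_{t\in\mathcal T}f_{x_0,h_0,t}+\bar\omega\Big]$$
has expected width at most $C\delta^\alpha h_l^d$. Truncate it to $[-1,1]$ and take $\delta=c2^{-j/\alpha}$. □

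**Proposition 3.1** *For suitable $a$ and $\pi_N\to0$, outside an event of probability at most $\pi_N$,*
$$S_n(x,h,t)\le Q_n(x,h,t)+\varepsilon s$$
*for all $n\ge N$, $x\in I$, $t\in\mathbb R$ and $h$ in (2.2).*

*Proof.* Fix $\delta\in(0,1)$ and an integer $j_0\ge1$, to be chosen at the end. Put $n_p=\lceil(1+\delta)^p\rceil$ and $L_l=\log(1/h_l^d)$. Cover $I$ by at most $Ce^{L_l}$ cubes of side $h_l$. For $f$ in the class attached to one of these cubes, let $f_j$ be the upper end of a level $j$ bracket containing $f$.

Consider, for all these cubes, all $f$, all $n\le n_p$ and all $j>j_0$, the inequalities

$$W_n(f_{j_0})\le\Gamma_{n_p,(1+\delta)L_l}(f_{j_0}),\qquad W_n(f_j-f_{j-1})\le\Gamma_{n_p,\,2L_l+3Dj}(f_j-f_{j-1}).\tag{3.3}$$

Each cube carries at most $e^{2Dj}$ differences at level $j$. By Lemma 3.1(b), for given $p$ and $l$, (3.3) fails with probability at most $Ce^{Dj_0}e^{-\delta L_l}$. If $a\ge2/\delta$, the sum of these bounds over all $l$ with $h_l^d\le2^d(\log n_{p-1})^{-a}$ is $O(p^{-2})$. The tail sums in $p$ define $\pi_N$.

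Now let $n_{p-1}<n\le n_p$, $h_l/2<h\le h_l$ and $f=f_{x,h,t}$, and assume (3.3). For large $p$ we have $n_p\le(1+2\delta)n$, and always $L_l\le L$. Let $j_1$ be the least integer $j\ge j_0$ with $2^{-j}V\le2^{-j_0/2}s$. Since $f\le f_{j_1}$,

$$W_n(f)\le W_n(f_{j_0})+\sum_{j_0<j\le j_1}W_n(f_j-f_{j-1})+C2^{-j_0/2}s.\tag{3.4}$$

By parts (a), (c) and (d) of Lemma 3.1, the first term is at most
$$(1+2\delta)\{\Gamma_{n,L}(f)+\Gamma_{n,L}(f_{j_0}-f)\}\le\Gamma_{n,L}(f)+C\delta s+3\Omega(C2^{-j_0})s.$$
Since $\mathbb E(f_j-f_{j-1})^2\le C2^{-j}h^d$, part (c) bounds the sum in (3.4) by
$$Cs\sum_{j>j_0}(j2^{-j})^{1/2}+C(j_1-j_0)(L+j_1).$$

Put $y=2^{-j_0/2}\sqrt{V/L}$. Then $j_1-j_0$ is $0$ if $y\le1$, and is $\lceil\log y/\log2\rceil\le2y$ otherwise. Hence $(j_1-j_0)L\le2^{1-j_0/2}s$. Also $j_1^2\le C(j_0+\log V)^2=o(s)$.

For small $\delta$, large $j_0$ and large $n$, we obtain $W_n(f)\le\Gamma_{n,L}(f)+\varepsilon s$. By (3.2), this is the assertion. □

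**Proposition 3.2** *There is $\gamma>0$, not depending on $a$, such that the following holds for large $n$ and all $h$ in (2.2). If $f_1,\dots,f_M$ have disjoint supports, $|f_i|\le1$ and $\mathbb Ef_i^2\le Ch^d$, then*
$$\mathbb P\{W_n(f_i)<\Gamma_{n,L}(f_i)-\varepsilon s\ \text{ for all }i\}\le3\sqrt n\,\exp\{-Me^{-(1-\gamma)L}\}.$$

*Proof.* Replace the sample size by an independent Poisson variable of mean $n$, which equals $n$ with probability at least $1/(3\sqrt n)$. The sums of the $f_i$ become independent. It thus suffices to show that, for $f=f_i$, the Poisson sum $W$, centered by $n\mathbb Ef$, satisfies

$$\mathbb P\{W\ge\Gamma_{n,L}(f)-\varepsilon s\}\ge e^{-(1-\gamma)L}.\tag{3.5}$$

Here $\log\mathbb Ee^{\theta W}=\Lambda(\theta)$. Put $\mathcal E(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$ and $\bar\theta=(2/\varepsilon)\sqrt{L/V}\le C$. On $[0,\bar\theta]$ we have $\Lambda''\le CV$, and therefore $\mathcal E(\theta)\le C\theta^2V$.

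For $\gamma\le1/4$, let $\theta>0$ be the largest point of $[0,\bar\theta]$ with $\mathcal E(\theta)\le(1-2\gamma)L$. Then
$$\Gamma_{n,L}(f)\le\frac{L+\Lambda(\theta)}\theta=\Lambda'(\theta)+\frac{L-\mathcal E(\theta)}\theta.$$
If $\theta=\bar\theta$, the last term is at most $L/\bar\theta=\varepsilon s/2$. Otherwise $\mathcal E(\theta)=(1-2\gamma)L\ge L/2$, so that $\theta\ge c\sqrt{L/V}$ and the last term is at most $C\gamma s$. Choose $\gamma$ with $C\gamma\le\varepsilon/2$.

Under the tilted law with density $e^{\theta W-\Lambda(\theta)}$, the variable $W$ has mean $\Lambda'(\theta)$ and variance at most $CV$. By Chebyshev's inequality, the event $\{|W-\Lambda'(\theta)|\le C\sqrt V\}$ has tilted probability at least $1/2$. Its original probability is therefore at least
$$\tfrac12\exp\{-\mathcal E(\theta)-C\theta\sqrt V\}\ge\tfrac12\exp\{-(1-2\gamma)L-C\sqrt L\}.$$
Since $\sqrt V=o(s)$, this proves (3.5). □

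*Proof of Theorem 2.1.* As $\varepsilon$ is arbitrary, it suffices to prove (i) and (ii) with $3\varepsilon s$ in place of $\varepsilon s$.

If $t>T_n(x;h,qB+3\varepsilon s)$, Proposition 3.1 gives $S_n(x,h,t)+qB<0$. With (3.1), this proves (i).

For (ii), every cube of side $\varepsilon$ in $I$ contains one of finitely many fixed cubes of side $\varepsilon/2$ in $I$. Cover the range (2.2) by $O(n^{1/\alpha}\log n)$ cells $[h',h'(1+n^{-1/\alpha})]$, with $h'$ in that range. Fix one of these cubes, one cell and one value of $q$. Let $L',s'$ be the values of $L,s$ at $h'$, and put
$$Q'(f)=n\mathbb Ef+\Gamma_{n,L'}(f)=\inf_{\theta>0}\theta^{-1}\{L'+n\mathbb E(e^{\theta f}-1)\}.$$

Choose $M\ge ce^{L'}$ points $x_i$ in the cube such that the closed balls of center $x_i$ and radius $2Rh'$ are disjoint. With $\delta=2Rn^{-1/\alpha}$, define
$$F_{i,t}=\max\big\{-1,\ f_{x_i,h',t}-\omega_\delta\big((X-x_i)/h'\big)\big\}$$
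when $X$ is in the $i$th ball, and $F_{i,t}=0$ otherwise. For every $h$ in the cell, we have $F_{i,t}\le f_{x_i,h,t}$ and $\mathbb E(f_{x_i,h,t}-F_{i,t})\le Ch'^d/n$. Moreover $L\le L'$ and $s\ge s'$. By Lemma 3.1(a) and (d), for large $n$,
$$Q_n(x_i,h,t)\le Q'(F_{i,t})+\varepsilon s'.$$
Consequently, for every $h$ in the cell,

$$T_n(x_i;h,qB-3\varepsilon s)\le\tau_i:=\sup\{t:\ Q'(F_{i,t})+qB>2\varepsilon s'\}.\tag{3.6}$$

If some $\tau_i=-\infty$, there is nothing to prove. Otherwise let $F_i$ be the decreasing limit of $F_{i,t}$ as $t\uparrow\tau_i$. Interchanging two infima gives $Q'(F_i)+qB\ge2\varepsilon s'$.

By Proposition 3.2, except with probability $3\sqrt n\exp\{-c(\log n)^{a\gamma}\}$, some $i$ satisfies
$$\sum_{j\le n}F_i(X_j,Y_j)+qB\ge\varepsilon s'>0.$$
For this $i$, we have $S_n(x_i,h,t)+qB>0$ for all $t<\tau_i$ and all $h$ in the cell. Thus $\hat m_n^+(x_i;h,q)\ge\tau_i$ by (3.1), and (3.6) gives (ii).

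The number of choices of cube, cell and $q$ is polynomial in $n$. For $a\ge2/\gamma$, the exceptional probabilities are therefore summable in $n$. All the bounds depend on the law of $(X,Y)$ only through $G$. □

In the next three proofs we work on the event of probability one on which, for each $\varepsilon\in\{1,1/2,1/3,\dots\}$, (i) and (ii) hold for all large $n$.

*Proof of Theorem 2.2.* By (2.3), $h_n$ eventually satisfies (2.2), and $q_n\le n$ eventually. Let $f=f_{x,h_n,m(x)+\rho_nt}$. By $(A.3$–$4)$ and compactness, $n\mathbb Ef^2/V\to g(x)v(x)\int K^2$, uniformly for $x\in I$ and bounded $t$. Then (3.2), (2.4) and Lemma 3.1(e) give, with the same uniformity,

$$\frac{Q_n(x,h_n,m(x)+\rho_nt)+q_nB\pm\varepsilon s}{V\xi_n}\to\mathcal R(x,t(x))-\mathcal R(x,t)\pm\frac{\varepsilon\chi}{\sqrt2}.$$

The right side has a unique zero $t_{\pm\varepsilon}(x)$, which is continuous in $(x,\varepsilon)$ and equals $t(x)$ at $\varepsilon=0$. Since $Q_n$ is monotone in $t$,
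$$\rho_n^{-1}\{T_n(x;h_n,q_nB\pm\varepsilon s)-m(x)\}\to t_{\pm\varepsilon}(x)\quad\text{uniformly on }I.$$
By (i), the upper limit of the normalized deviation is at most $\max_It_{\varepsilon}$. By (ii), its lower limit is at least the minimum of $t_{-\varepsilon}$ over a cube of side $\varepsilon$ in $I$ containing a maximizer of $t(\cdot)$. Let $\varepsilon\to0$. The same argument applies along any subsequence. □

*Proof of Corollary 2.1.* Take $\rho_n=\xi_n$. By the mean value theorem, the integral in (2.4) equals
$$\int K(u)r(x+h_nu,m(x))du-\xi_nt\{g(x)w(x)+o(1)\},$$
uniformly for $x\in I$ and bounded $t$.

For (a), take $\xi_n=\sqrt{2L/V}$. The first term is $o(\xi_n)$, so Theorem 2.2 applies with $\mathcal R=g(x)w(x)t$. The lower deviation follows by reflection.

For (b), take $\xi_n=\sqrt{2L/V}+q_n/V+h_n^2$. By Taylor's formula, the first term is $h_n^2\{g(x)w(x)b(x)+o(1)\}$. Every subsequence has a further one along which the three summands of $\xi_n$, divided by $\xi_n$, converge to limits $\chi,\eta,\zeta$. Along it, Theorem 2.2 applies with $\mathcal R=gw(t-\zeta b)$, and gives $t(\cdot)=\chi\sigma+\eta B/(gw)+\zeta b$. □

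*Proof of Theorem 2.3.* Here $L/\log n\to1$ and $s/\log n\to\sqrt\lambda$. We first show that $\Phi$ is continuous and that

$$Q_n(x,h_n,m(x)+t)/\log n\to\Phi(x,t)\quad\text{uniformly on compact subsets of }I\times\mathbb R.\tag{3.7}$$

Let $(x_n,t_n)\to(x,t)$ and fix $u$. The law of $\psi(Y-m(x_n)-t_n)$ under $P_{x_n+h_nu}$, and also under $P_{x_n}$, converges to that of $\psi(Y-m(x)-t)$ under $P_x$. Indeed, $P_x$ is atomless and $\psi$ has countably many discontinuities. By dominated convergence in $u$, the expression minimized in $Q_n/\log n$ converges to the one minimized in $\Phi$, locally uniformly in $(x,t,\theta)$, and the latter is continuous.

Both expressions are bounded at $\theta=1$ and exceed $1/(2\theta)-C$, so small values of $\theta$ may be discarded. Since $\Lambda(\theta)/\theta$ is nondecreasing, discarding $\theta>\theta_1$ changes either infimum by at most $1/\theta_1$. This proves (3.7) and the continuity of $\Phi$.

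As $P_x$ has full support, $\psi(Y-m(x)-t)>0$ with positive probability. The expression minimized in $\Phi$ thus tends to infinity with $\theta$, and the infimum is attained. Two facts follow.

First, $\Phi(x,0)>0$, because $e^y-1\ge y$ and $r(x,m(x))=0$. Hence $t^*>0$.

Second, $\Phi(x,\cdot)$ is strictly decreasing. Indeed, if $y_0$ is a point of increase of $\psi$ and $t<t'$, then $\psi(y-t')<\psi(y-t)$ for all $y\in(y_0+t,y_0+t')$. So $\Phi^*(t):=\max_I\Phi(\cdot,t)+\eta B$ is strictly decreasing too.

If $t>t^*$, then $\Phi^*(t)<0$. By (3.7) and (i) with small $\varepsilon$, the deviation is eventually at most $t$. If $t<t^*$, then $\Phi(\cdot,t)+\eta B$ exceeds a positive constant on some cube in $I$. By (3.7) and (ii), the deviation is eventually at least $t$. This proves the convergence.

Finally, $t^*<\infty$ if and only if $\lim_{t\to\infty}\Phi^*(t)<0$. This decreasing limit commutes with the infimum over $\theta$. By continuity and compactness, it also commutes with the maximum over $I$. It therefore equals
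$$\eta B+\inf_{\theta>0}\frac1\theta\Big\{1-\lambda g_0\int\big(1-e^{-\theta|\psi(-\infty)|K(u)}\big)du\Big\}.$$
Rescaling $\theta$ gives (2.5). □

*Proof of Theorem 2.4.* We first check $(A.1)$. If $0\le\varphi_1\le\varphi_2$ and $\varphi_2>0$, then $|\psi_k(\varphi_2e)-\psi_k(\varphi_1e)|\le k(1-\varphi_1/\varphi_2)$. Also $|\varphi(u)-\varphi(u')|\le|u-u'|^\beta$. We may thus take $\omega_\delta=k\delta^{\beta/2}$ on $\{\varphi\ge\delta^{\beta/2}\}$, $\omega_\delta=k$ on the rest of $\{|u|\le1+\delta\}$, and $\omega_\delta=0$ elsewhere. So $(A.1)$ holds with $\alpha=\beta/2$, and $B=k$.

From now on, write $\delta=C_*\vartheta_n=Hh_n^\beta$ and $A_i=A_i(k)$. By (2.6),

$$V\delta A_1\sim q_n,\qquad V\delta^2A_2\sim2L.\tag{3.8}$$

*Upper bound.* Let $t=m(x)+(1+\varepsilon)\delta$ and $u=(X-x)/h_n$. For $|u|\le1$, the Hölder condition gives $Y-t\le e-(1+\varepsilon)\delta\varphi(u)$. Hence
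$$f_{x,h_n,t}\le f^*:=\Psi\big(u,\,e-(1+\varepsilon)\delta\varphi(u)\big),$$
and the law of $f^*$ depends neither on $m$ nor on $x\in I$.

Differentiating the normal density and using $z\psi_k(z)=\psi_k^2(z)+k(|z|-k)_+$, we get
$$n\mathbb Ef^*=-(1+\varepsilon)V\delta\{A_2+kA_1+o(1)\}.$$
By Lemma 3.1(e) and (3.8), $\Gamma_{n,L}(f^*)\sim\sqrt{2LVA_2}\sim V\delta A_2$. Since the right side of (2.1) is monotone in the score,
$$Q_n(x,h_n,t)+q_nk\le-V\delta\{\varepsilon(A_2+kA_1)+o(1)\}.$$
As $s\asymp V\delta$, it follows that $T_n(x;h_n,q_nk+\varepsilon's)\le t$ for a small fixed $\varepsilon'>0$ and large $n$. Apply Theorem 2.1(i), whose $\pi_N$ does not depend on $m$. Together with the same argument for lower deviations, this gives (2.7).

*Lower bound.* We combine a product prior on bumps, as in [14], with the least favorable pairs of Huber [12]. The adversary can afford to contaminate only one bump, and must select it suitably.

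*Step 1: the prior.* Put
$$\delta'=(1-\varepsilon)\delta,\qquad h'=(\delta'/H)^{1/\beta},\qquad n'=n+n^{2/3},\qquad V'=n'h'^d.$$
Place in $I$ a number $M\asymp e^L$ of balls of radius $h'$ and centers $x_j$, separated by gaps of at least $2^{1/\beta}h'$. For independent uniform signs $\varsigma_j$, put
$$m_\varsigma=\sum_j\varsigma_j\,\delta'\varphi\big((\cdot-x_j)/h'\big).$$
Each bump belongs to $\Sigma$, and the gaps ensure that $m_\varsigma\in\Sigma$.

Given $\varsigma$, let $Z_1,Z_2,\dots$ be i.i.d. observations from $m_\varsigma$, and let $N$ be an independent Poisson variable of mean $n'$. In the coordinates $(u,y)$, $|u|\le1$, the points among $Z_1,\dots,Z_N$ that lie over the $j$th ball form a Poisson process of intensity $V'\mu_{\varsigma_j}$. Here $\mu_\pm(u,\cdot)$ is the normal density with mean $\pm\delta'\varphi(u)$ and variance one.

*Step 2: candidate outliers.* Put
$$\nu_\pm=\max\{\mu_\pm,\ e^{-2\delta'k}\mu_\mp\},\qquad\nu_0=\sqrt{\nu_+\nu_-}.$$
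Since $\mu_+/\mu_-=e^{2\delta'\varphi(u)y}$, we have $\nu_\pm=\nu_0e^{\pm\delta'\Psi}$. Moreover $\nu_0$ is even in $y$ and $\Psi$ is odd in $y$.

Over each ball, draw independently a Poisson process of candidate outliers with intensity $V'(\nu_{\varsigma_j}-\mu_{\varsigma_j})$. By dominated convergence and (3.8), its expected size is
$$V'\delta'\Big\{2\int\mathbb E\big(\varphi(u)e-k\big)_+du+o(1)\Big\}\sim V'\delta'A_1\sim(1-\varepsilon)^{1+d/\beta}q_n.$$
The size therefore exceeds $q_n$ with probability at most $e^{-cq_n}=o(1/M)$. With probability tending to one, no ball has more than $q_n$ candidates.

*Step 3: overlap.* Let $\mathcal Z_j$ be the union of the observations and the candidates over the $j$th ball. Given $\varsigma$, its law is $\mathbf P_{\varsigma_j}$, where $\mathbf P_\pm$ and $\mathbf P_0$ are the Poisson laws with intensities $V'\nu_\pm$ and $V'\nu_0$. If $S$ denotes the sum of $\Psi$ over a configuration, then
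$$\frac{d\mathbf P_\pm}{d\mathbf P_0}=e^{-\Delta\pm\delta'S},\qquad\Delta=V'\int\nu_0\{\cosh(\delta'\Psi)-1\}\sim\tfrac12V'\delta'^2A_2\sim(1-\varepsilon)^{2+d/\beta}L.$$
Under $\mathbf P_0$, $\delta'S$ is centered with variance $O(L)$. By Jensen's inequality, the total mass $p$ of $\mathbf P_+\wedge\mathbf P_-$ satisfies
$$p=e^{-\Delta}\int e^{-\delta'|S|}d\mathbf P_0\ge e^{-\Delta-O(\sqrt L)}.$$
Hence $Mp\to\infty$.

*Step 4: selection of one ball.* Mark the balls independently, the $j$th with conditional probability
$$\frac{d(\mathbf P_+\wedge\mathbf P_-)}{d\mathbf P_{\varsigma_j}}(\mathcal Z_j).$$
The triples formed by $\varsigma_j$, $\mathcal Z_j$ and the mark are independent over $j$, and
$$\mathbb P\{\varsigma_j=\pm1,\ \mathcal Z_j\in\cdot\,,\ j\text{ is marked}\}=\tfrac12(\mathbf P_+\wedge\mathbf P_-)(\cdot).$$
A first marked index $j^*$ exists with probability $1-(1-p)^M\to1$. Let $\mathcal D$ consist of $Z_1,\dots,Z_N$ and the candidates of ball $j^*$ only. By the last display and independence between balls, given $j^*=j$, the sign $\varsigma_j$ is uniform and independent of the unordered set $\mathcal D$.

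*Step 5: return to a fixed sample size.* Insert these candidates at uniformly random places in the list $Z_1,\dots,Z_N$. Let $\mathcal D'$ consist of the first $n+q_n$ points, or of all points if there are fewer. Given the signs, the marks and the unordered configurations, $\mathcal D'$ is a uniformly chosen subset of $\mathcal D$ of that size. So $\varsigma_{j^*}$ is still uniform given $(j^*,\mathcal D')$.

Since $m_\varsigma(x_{j^*})=\varsigma_{j^*}\delta'$, any estimator computed from $\mathcal D'$ errs by at least $\delta'$ at $x_{j^*}$ with conditional probability at least $1/2$.

With probability tending to one, $N\ge n$ and at most $q_n$ candidates were inserted. In that case $\mathcal D'$ consists of $Z_1,\dots,Z_n$ and at most $q_n$ further points, so it is an admissible augmented sample. The average over $\varsigma$ of $\mathbb P^*_{m_\varsigma}\{D_n(\tilde m)\ge\delta'\}$ is thus at least $1/2-o(1)$, uniformly in $\tilde m$. This proves (2.8). □
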